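\documentclass[11pt]{article}
\usepackage{geometry,amsfonts,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{\sc Counting Distinct Values: A Tauberian Theorem for Discrete Mass Functions and Limit Laws for Preferential Attachment Networks}
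\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lattice distribution can be multivariate regularly varying as a measure while its mass function is not. We show that the difference is visible in the number of distinct values in an iid sample. The limit measure imposes an asymptotic upper bound on this number. The bound is attained if and only if the rescaled mass function converges in Lebesgue measure to the density of the absolutely continuous part of the limit measure. We then count the distinct pairs of in- and out-degree in the directed preferential attachment network with positive offsets, where the observations are dependent. The count asymptotically attains the same bound almost surely, and it satisfies a central limit theorem with an explicit positive variance. The same holds for either degree alone. For affine preferential attachment trees this proves the growth law and the Gaussian fluctuations predicted by Krapivsky and Redner, with a variance strictly smaller than under independent sampling.
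\end{abstract}

\bigskip\noindent{\bf Keywords:} Multivariate regular variation, mass function, occupancy, preferential attachment, distinct degrees, central limit theorem.

\section{Introduction}
Degree data from large directed networks are bivariate, integer valued and heavy tailed. The usual description of such data is multivariate regular variation, which can be imposed on a distribution or on its density. Passing between the two requires side conditions, such as monotonicity or uniform convergence on a sphere \cite{dHO,dHR}. Wang and Resnick \cite{WR} carried these conditions over to mass functions. They also showed that the limiting joint mass function of in- and out-degree in the directed preferential attachment model \cite{KR01,BBCR} is regularly varying. For the corresponding measure this was known from \cite{SRTDWW}.

The standard statistics of tail analysis count observations in large regions, and their limits depend only on the limit measure. So one may ask what the result of \cite{WR} adds. Which feature of the data expresses regular variation of the mass function, as opposed to that of the measure, and does the network have this feature?

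Our answer is the number of distinct values. For an iid sample from a regularly varying lattice distribution, the limit measure bounds the growth of this number. Theorem \ref{tauber} says that the bound is attained exactly when the mass function is regularly varying, with convergence understood in Lebesgue measure and with the limit function dictated by the limit measure. One scalar asymptotic relation is therefore a necessary and sufficient Tauberian condition, in any dimension and without monotonicity or uniformity. The proof joins Karlin's occupancy theory \cite{Karlin,GHP} to the principle that strict concavity upgrades weak convergence; see Visintin \cite{Visintin} for the latter.

The degrees of a network are not an iid sample, so they need a separate analysis. Let $K_n$ be the number of distinct pairs of in- and out-degree when the network has $n$ edges. Let $1/c_1$ and $1/c_2$ be the two tail indices, and put $\theta=(c_1+c_2)/(1+c_1+c_2)$. Under the assumptions of Section \ref{model}, which cover all the parameters allowed in \cite{WR}, we prove that $K_n/n^\theta$ converges almost surely to the constant given by the bound (Theorem \ref{slln}). We also prove that $K_n$ has Gaussian fluctuations of order $n^{\theta/2}$ around an explicit centering (Theorem \ref{clt}). Both theorems have versions for a single degree.

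The closest earlier work on networks is that of Krapivsky and Redner \cite{KR13} on distinct degrees in preferential attachment trees. They obtained the growth law by assuming that the degree counts are independent Poisson variables, observed Gaussian fluctuations in simulations, and left the justification of both open. The rigorous results we know of concern the number of nodes of a given degree. Joint counts at fixed degrees are asymptotically normal \cite{WRnormal}. Counts at growing degrees are concentrated as long as their means exceed a power of $\log n$; see Brightwell and Luczak \cite{BL} for trees and Grechnikov \cite{Grechnikov} for marginal counts in the directed model. The constant in the growth of $K_n$ is decided by degrees whose expected counts are of order one, where concentration fails. We find that the independence assumption of \cite{KR13} gives the right constant but, for trees, too large a variance.

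Section \ref{prelim} fixes notation and describes the model. Section \ref{sec:tauber} contains the Tauberian theorem. The strong law for the network is proved in Section \ref{sec:slln} and the central limit theorem in Section \ref{sec:clt}. Section \ref{trees} specializes to trees.

\section{Preliminaries}\label{prelim}
\subsection{Regular Variation of Measures and Mass Functions}
Operations on vectors are componentwise, $[x]$ is the integer part, and $t^{\bc}=(t^{c_i})_i$. Let $X$ take values in $\ZZ_+^d$ and have mass function $p$. Its distribution is regularly varying if there are continuous, strictly increasing $b_i\in RV_{c_i}$, $c_i>0$, and a nonzero measure $\nu$ such that
\begin{equation}\label{mrv}
t\,\PP[X/b(t)\in\cdot\,]\to\nu\quad\text{in }\MM(\RR_+^d\setminus\{0\}),\qquad t\to\infty .
\end{equation}
This means convergence of the integrals of bounded continuous functions that vanish near the origin, $\nu$ being finite away from the origin; see \cite{LRR}. Put
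\[
c=\sum_i c_i,\qquad \theta=\frac{c}{1+c},\qquad B(t)=\prod_i b_i(t),\qquad f_t(x)=tB(t)\,p([b(t)x]).
\]
The function $f_t$ is the rescaled version of the step function in which \cite{WR} embeds $p$. Regular variation of the mass function, with the normalization that matches \eqref{mrv}, is convergence of $f_t$.

Write $f$ for the density of the absolutely continuous part of $\nu$. Since $\nu(s^{\bc}A)=s^{-1}\nu(A)$, for each $s>0$ we have $f(s^{\bc}x)=s^{-1-c}f(x)$ almost everywhere. Hence $\Leb\{f>w\}=w^{-\theta}\Leb\{f>1\}$, and
\begin{equation}\label{Idef}
\int(1-e^{-yf(x)})\dd x=y^\theta\cI\quad(y>0),\qquad \cI:=\Gamma(1-\theta)\Leb\{f>1\}.
\end{equation}
The constant $\cI$ is finite, because the integrand is bounded near the origin and is at most $yf$ elsewhere.

\subsection{Distinct Values in an iid Sample}
Let $K_n^{\rm iid}$ be the number of distinct values among the first $n$ terms of an iid sequence with mass function $p$ of infinite support, and define
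\[
\Phi(y)=\sum_z\bigl(1-e^{-yp(z)}\bigr).
\]
Then $K_n^{\rm iid}/\EE K_n^{\rm iid}\to1$ almost surely \cite[Theorem 8]{Karlin}, and $\EE K_n^{\rm iid}-\Phi(n)\to0$ \cite{GHP}. So
\begin{equation}\label{karlin}
K_n^{\rm iid}/\Phi(n)\to1\quad\text{a.s.}
\end{equation}
For comparison we also recall that $\Var K_n^{\rm iid}\sim(2^\theta-1)\Phi(n)$ when $\Phi\in RV_\theta$ and $0<\theta<1$ \cite{Karlin,GHP}.

\subsection{The Directed Preferential Attachment Model}\label{model}
Fix $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$ and $\kappa:=\alpha+\gamma>0$. Fix offsets $\delta_1,\delta_2>0$, called $\lambda,\mu$ in \cite{WR}. The graph $G(n)$ has $n$ edges and $N(n)$ nodes, and the process starts from a fixed nonempty finite graph $G(n_0)$. Coordinate $1$ refers to in-degree and coordinate $2$ to out-degree. The \emph{$i$-weight} of a node is its $i$th degree plus $\delta_i$. An \emph{$i$-draw} selects a node of the current graph with probability proportional to its $i$-weight. The steps have iid types:
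\begin{enumerate}
\item[(i)] with probability $\alpha$, a new node sends an edge to the outcome of a $1$-draw;
\item[(ii)] with probability $\beta$, the outcome of a $2$-draw sends an edge to the outcome of an independent $1$-draw;
\item[(iii)] with probability $\gamma$, the outcome of a $2$-draw sends an edge to a new node.
\end{enumerate}
Set
\[
c_1=\frac{\alpha+\beta}{1+\delta_1\kappa},\qquad c_2=\frac{\beta+\gamma}{1+\delta_2\kappa},\qquad \eta_i=\delta_i+\frac1\kappa .
\]
We fix a nonempty $J\subseteq\{1,2\}$ and \emph{assume $c_i>0$ for $i\in J$}. In the network sections all vectors, sums and products over $i$ are indexed by $J$. Thus $J=\{1,2\}$ gives degree pairs and $J=\{1\}$ gives in-degrees. Note that $c=\sum_ic_i<2$.

A new node has degrees $(1,0)$ with probability $\gamma/\kappa$ and $(0,1)$ otherwise. Let $\xi$ have this distribution and put $a_i=\delta_i+\xi_i$, so that $\EE a_i=(1-c_i)\eta_i$. With $(a)_x=\Gamma(a+x)/\Gamma(a)$, write
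\[
\nb(x;a,\rho)=\frac{(a)_x}{x!}\rho^{-a}(1-1/\rho)^x,\qquad x\in\ZZ_+,
\]
for the negative binomial mass function, and define
\[
Q_s(z\mid\xi)=\prod_i\nb(z_i-\xi_i;a_i,s^{-c_i}),\qquad Q_s(z)=\EE Q_s(z\mid\xi),\qquad p(z)=\int_0^1Q_s(z)\dd s .
\]
For $J=\{1,2\}$ and positive parameters, $p$ is the limiting degree distribution \cite{BBCR,SRTDWW}.

Given $\xi$, let the $Y_i$ be independent gamma variables with shapes $a_i$ and scale $1$. Let $g_u(x\mid\xi)$ and $g_u(x)$ be the conditional and unconditional densities of $u^{-\bc}Y$, and put
\begin{equation}\label{fdef}
F_u(x)=\int_0^ug_s(x)\dd s,\qquad f(x)=F_\infty(x),\qquad x>0 .
\end{equation}
The function $f$ is positive and continuous, and $f(s^\bc x)=s^{-1-c}f(x)$. For $J=\{1,2\}$ it is the limit function of \cite{WR} and the density of the limit measure of \cite{SRTDWW}. In the network sections $\Phi$ and $\cI$ refer to this $p$ and this $f$.

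\section{Distinct Values and Regular Variation of the Mass Function.}\label{sec:tauber}
Ties are decided at the scale $t$ where a lattice point receives a number of observations of order one. For large $n$, define $t_n$ by $t_nB(t_n)=n$ and set $m_n=B(t_n)$. For power law scaling, $m_n=n^\theta$.

\begin{theorem}\label{tauber}
Suppose \eqref{mrv} holds, and let $f$ be the density of the absolutely continuous part of $\nu$. Then
\[
\limsup_{n\to\infty}K_n^{\rm iid}/m_n\le\cI\quad\text{a.s.},
\]
and the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $f_t\to f$ in Lebesgue measure on $\RR_+^d$ as $t\to\infty$.
\item[\rm(b)] $K_n^{\rm iid}/m_n\to\cI$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\nu$ is absolutely continuous, Scheff\'e's lemma shows that (a) is the same as $L^1$ convergence away from the origin. Pointwise convergence cannot be detected by counting: in one dimension, deleting the powers of $2$ from the support of a power law does not affect (b).

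The inequality can be strict. Suppose (b) holds with $\cI>0$, and double the first coordinate of $X$. The number of distinct values does not change, while the bound is multiplied by $2^{1-\theta}$.
\end{remark}

\begin{proof}
Put $\psi(u)=1-e^{-u}$. The function $f_t$ is constant on cells of volume $1/B(t)$, so
\[
\Phi(tB(t))/B(t)=\int\psi(f_t)\dd x .
\]
Recall \eqref{karlin}, and note that $\Phi$ is monotone and $m_{n+1}/m_n\to1$. It is therefore enough to show that $\limsup_t\int\psi(f_t)\le\cI$, and that $\int\psi(f_t)\to\cI$ is equivalent to (a).

The measure $f_t\dd x$ is obtained from the left side of \eqref{mrv} by adding to $X$ a uniform point of the unit cube. Since $b_i(t)\to\infty$, it also converges to $\nu$. Given $\epsilon>0$, choose a cube $A=[0,r)^d$ with $\nu(A^c)<\epsilon$. Then $\int_{A^c}f_t<\epsilon$ for large $t$. By Lusin's theorem there is a compact $F\subset A\setminus\{0\}$ such that $\Leb(A\setminus F)<\epsilon$, the restriction of $f$ to $F$ is continuous, and the singular part of $\nu$ does not charge $F$. The function $e^{-f}\one_F$ is bounded and upper semicontinuous, and it vanishes near the origin. Hence
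\begin{equation}\label{usc}
\limsup_{t\to\infty}\int_Fe^{-f}(f_t-f)\dd x\le0 .
\end{equation}
For $u,w\ge0$ we have
\[
\psi(u)+D(u,w)=\psi(w)+e^{-w}(u-w),\qquad D(u,w):=e^{-w}\bigl(e^{w-u}-1+u-w\bigr)\ge0 .
\]
Integrate this over $F$ with $u=f_t$ and $w=f$. Use $\psi\le1$ on $A\setminus F$ and $\psi(u)\le u$ on $A^c$. By \eqref{usc},
\begin{equation}\label{breg}
\limsup_{t\to\infty}\Bigl\{\int\psi(f_t)\dd x+\int_FD(f_t,f)\dd x\Bigr\}\le\cI+2\epsilon .
\end{equation}
This proves the upper bound.

Suppose $\int\psi(f_t)\to\cI$, and fix $\delta,w_0>0$. There is $D_0>0$ such that $D(u,w)\ge D_0$ whenever $w\le w_0$ and $|u-w|>\delta$. From \eqref{breg} on $F$ and Markov's inequality on $A^c$,
\[
\limsup_{t\to\infty}\Leb\{|f_t-f|>\delta\}\le\Leb\{f>w_0\}+\epsilon+2\epsilon/D_0+2\epsilon/\delta .
\]
Letting $\epsilon\to0$ and then $w_0\to\infty$ gives (a). Conversely, (a) gives $\int_A\psi(f_t)\to\int_A\psi(f)$ by bounded convergence, and both integrals over $A^c$ are eventually below $\epsilon$.
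\end{proof}

\section{Distinct Degrees in the Preferential Attachment Model.}\label{sec:slln}
Number the nodes in order of birth, and let $Z_v\in\ZZ_+^J$ be the degree vector of node $v$ in $G(n)$. Let $K_n$ be the number of distinct values among $Z_1,\dots,Z_{N(n)}$, and let $K_{n,r}$ be the number of values taken exactly $r$ times.

\begin{theorem}\label{slln}
Under the assumptions of Section \ref{model}, $0<\cI<\infty$ and, almost surely,
\[
\frac{K_n}{(\kappa n)^\theta}\to\cI,\qquad\frac{K_{n,r}}{K_n}\to\frac{\theta\,\Gamma(r-\theta)}{r!\,\Gamma(1-\theta)}\quad(r\ge1).
\]
\end{theorem}

\begin{remark}
The network has about $\kappa n$ nodes, so it attains the bound of Theorem \ref{tauber}. The limits of $K_{n,r}/K_n$ are those familiar from iid sampling \cite{Karlin,GHP}. In particular $K_{n,1}/(K_n-K_{n,1})\to c$ almost surely. For degree pairs, the ratio of unique to repeated values thus estimates $c_1+c_2$ consistently, with no threshold to choose.
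\end{remark}

The lemmas below also serve for the central limit theorem. Put
\[
M=\kappa n,\qquad m=M^\theta,\qquad T=M/m,\qquad\text{so that }T^c=m .
\]
Estimates are for large $n$ and are uniform in the node and the lattice point. We write $C$ for a constant and $L$ for a quantity of the form $C(\log n)^C$; both may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every $b$. An event holds with \emph{overwhelming probability} if its complement has negligible probability.

\subsection{Estimates for the Limiting Mass Function}
If $X$ has mass function $\nb(\cdot;a,\rho)$, then $\EE(a+X)_r=(a)_r\rho^r$. Also $(a)_x/x!\le C(1+x)^{a-1}$. These two facts give
\begin{equation}\label{nbfacts}
\EE e^{(a+X)/(2\rho)}\le2^a,\qquad\max_x\nb(x;a,\rho)\le C\rho^{-\min(a,1)} .
\end{equation}

\begin{lemma}\label{limitlaw}
\begin{enumerate}
\item[\rm(a)] Let $x>0$. If $Ts\to u\in(0,\infty)$, then $mQ_s([T^\bc x]\mid\xi)\to g_u(x\mid\xi)$. If $0\le s_1\le s_2\le1$ and $Ts_j\to u_j\in[0,\infty]$, then
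\[
M\int_{s_1}^{s_2}Q_s([T^\bc x])\dd s\to F_{u_2}(x)-F_{u_1}(x).
\]
\item[\rm(b)] $0<\cI<\infty$, and $\Phi(y)\sim\cI y^\theta$ as $y\to\infty$.
\item[\rm(c)] For each $\epsilon>0$ and all $m\le V\le M$,
\[
\sum_z\min\Bigl\{1,M\int_{V/M}^1Q_s(z)\dd s\Bigr\}\le C_\epsilon\,m\,(m/V)^{c-\epsilon}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the computation of \cite[Section 4.1]{WR}. The first limit follows from Stirling's formula. For the second, substitute $s=u/T$. The integrand $mQ_{u/T}([T^\bc x]\mid\xi)$ is dominated by $C_x\prod_iu^{c_ia_i}\exp(-u^{c_i}x_i/2)$.

For $t\ge1$ the box $\{z\le t^\bc\}$ has at most $4t^c$ lattice points. By \eqref{nbfacts}, its complement has $Q_s$-mass at most $C_b(st)^{-b}$ for every $b>0$, and so has $p$-mass at most $C/t$. Now
\[
\Phi(M)/m=\int\bigl(1-e^{-Mp([T^\bc x])}\bigr)\dd x .
\]
Outside $\{x\le2U^\bc\}$ the integral is at most $C/U$. Inside we use (a) and bounded convergence. Nothing here requires $n$ to be an integer, so (b) follows.

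For (c), splitting the sum at the same box bounds it by $4t^c+C_bV(Vt/M)^{-b}$ for $b>1$. Take $t=(M/V)(V/m)^{\epsilon/c}$ and $b$ large, and use $M^c=m^{1+c}$.
\end{proof}

\subsection{Revealing the Degrees from Young to Old}
We use the P\'olya urn structure of preferential attachment, as in \cite{BBCS,PRR}. For $v>N(n_0)$, let $\tau_v$ be the step at which node $v$ is born, and let $\xi_v$ be its degree vector at birth. The $\xi_v$ are iid copies of $\xi$, independent of $\tau=(\tau_v)_v$. The sequence $S_v=\tau_v-v/\kappa$ is a random walk with centered geometric steps of variance $\beta/\kappa^2$.

On $\{N(n)\ge v\}$, let $A_{v,i}$ and $W_{v,i}$ be the total $i$-weights of the nodes $1,\dots,v$ in $G(\tau_v)$ and in $G(n)$. Then
\[
A_{v,i}=\tau_v+\delta_iv=\eta_iv+S_v\ge\delta_iv .
\]
Define
\[
\rho_{v,i}=\frac{W_{v,i}}{A_{v,i}},\qquad\bar\rho_{v,i}=\Bigl(\frac Mv\Bigr)^{c_i},\qquad\zeta_{v,i}=\log\frac{\rho_{v,i}}{\bar\rho_{v,i}},\qquad Y_{v,i}=\frac{Z_{v,i}+\delta_i}{\rho_{v,i}} .
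\]
Let $\cF_v$ be generated by $\tau$ and by $(\xi_{v'},Z_{v'})$ for $v<v'\le N(n)$. These $\sigma$-fields increase as $v$ decreases. The total $i$-weight of $G(n)$ is $n+\delta_iN(n)$, so $W_{v,i}$ is $\cF_v$-measurable. Write $q_v(z)=\PP[Z_v=z\mid\cF_v]$.

\begin{lemma}\label{urn}
On $\{N(n)\ge v\}$, the vector $\xi_v$ is independent of $\cF_v$. Given $\cF_v$ and $\xi_v$, the gains $Z_{v,i}-\xi_{v,i}$ are independent. With $a=\delta_i+\xi_{v,i}$, $A=A_{v,i}$ and $W=W_{v,i}$, the $i$th gain equals $x\in\{0,\dots,W-A\}$ with probability
\begin{equation}\label{bb}
\frac{(a)_x}{x!}\,\frac{\Gamma(A)\Gamma(W-a)}{\Gamma(A-a)\Gamma(W)}\prod_{j=0}^{x-1}\Bigl(1-\frac{A-a-1}{W-a-1-j}\Bigr).
\end{equation}
Moreover,
\begin{equation}\label{Ymom}
\EE[Y_{v,i}\mid\cF_v]=(1-c_i)\eta_i,\qquad\EE[e^{Y_{v,i}/2}\mid\cF_v]\le2^{\delta_i+1}.
\end{equation}
\end{lemma}

\begin{proof}
Given the types of all steps, the in-degrees and the out-degrees evolve independently. Merge the nodes $1,\dots,v$ after step $\tau_v$. The merged process determines the degrees of the younger nodes. Its law does not involve $\xi_v$, because $A_{v,i}$ does not. The successive $i$-draws that select the merged node are divided between $v$ and the older nodes by a P\'olya urn with initial weights $a$ and $A-a$, independently of the merged process. There are $W-A$ such draws, and \eqref{bb} is the resulting beta-binomial law.

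For this urn, the rising factorial moment of order $r$ of the final weight of $v$ is $(a)_r(W)_r/(A)_r$. This is at most $(a)_r(W/A)^r$, with equality for $r=1$. Summing the exponential series gives \eqref{Ymom}.
\end{proof}

We use the norm $\|X\|_*=\inf\{t>0:\EE e^{|X|/t}\le2\}$. For independent centered $X_j$ with bounded norms, $\|\sum_jw_jX_j\|_*\le C(\sum_jw_j^2)^{1/2}$. Put $V_0=\lceil m^{1/4}\rceil$.

\begin{lemma}\label{conc}
For $V_0\le v\le2n$ we have $\|S_v\|_*\le C\sqrt v$ and $\|\zeta_{v,i}\one\{N(n)\ge v\}\|_*\le C/\sqrt v$.
\end{lemma}

\begin{proof}
The first bound is the inequality just quoted. For the second, let $\iota_j$ indicate that step $j$ involves an $i$-draw, and put
\[
\Sigma_j=j+\delta_iN(j),\qquad\Lambda(j)=\sum_{n_0<j'\le j}\iota_{j'}/\Sigma_{j'-1},\qquad H=\Lambda(n)-\Lambda(\tau_v).
\]
Condition on the types, with $\tau_v\le n$, and write $A=A_{v,i}$, $W=W_{v,i}$. At a step $j>\tau_v$, the weight $w$ of the first $v$ nodes grows by one with probability $\iota_jw/\Sigma_{j-1}$. As in M\'ori \cite{Mori}, we use that such a step multiplies the mean of $\Gamma(w+r)/\Gamma(w)$ by $1+r\iota_j/\Sigma_{j-1}$. For integers $r$ of either sign with $|r|\le A/2$, it follows that
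\[
\EE W^r\le\EE\frac{\Gamma(W+r)}{\Gamma(W)}\le\frac{\Gamma(A+r)}{\Gamma(A)}e^{rH}\le A^re^{2r^2/A}e^{rH}.
\]
Taking $r=\pm\lceil\sqrt A\rceil$ gives $\EE\exp(\sqrt A\,|\log\rho_{v,i}-H|)\le2e^8$. So $\log\rho_{v,i}-H$ has norm $O(v^{-1/2})$.

It remains to compare $H$ with $c_i\log(M/v)$. We have
\[
\frac{\iota_j}{\Sigma_{j-1}}=\frac{c_i}j+\frac{\iota_j-\EE\iota_j}{(1+\delta_i\kappa)j}+O\Bigl(\frac{1+|N(j-1)-\kappa j|}{j^2}\Bigr),
\]
and the last term has norm $O(j^{-3/2})$. With $j_v=\lceil v/\kappa\rceil$, summation shows that $\Lambda(n)-\Lambda(j_v)-c_i\log(M/v)$ has norm $O(v^{-1/2})$. Finally, $\Sigma_j\ge j$ and $\tau_v\ge v/2$, so $|\Lambda(\tau_v)-\Lambda(j_v)|\le C(1+|S_v|)/v$.
\end{proof}

We discard the oldest and the youngest nodes. Let
\[
V_1=\lfloor m^{5/4}\rfloor\quad\text{or}\quad V_1=\lfloor Mm^{-1/4}\rfloor,\qquad\cV=\{v:V_0<v\le V_1\}.
\]
The first choice is used for the strong law and the second for the central limit theorem. The first is the smaller, since $c<2$. For $V_0\le v\le V_1$, let $\cG_v\in\cF_v$ be the event that $N(n)\ge V_1$ and
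\[
|S_{v'}|\le\sqrt{v'}\log^2n\quad(V_0\le v'\le V_1),\qquad|\zeta_{v',i}|\le\frac{\log^2n}{\sqrt{v'}}\quad(v\le v'\le V_1,\ i\in J).
\]
Let $\cB_v=\{z:z_i\le\bar\rho_{v,i}\log^2n\text{ for all }i\}$. By Lemma \ref{conc} and \eqref{Ymom}, with overwhelming probability $\cG_{V_0}$ holds and
\begin{equation}\label{inbox}
Y_{v,i}\le\tfrac12\log^2n,\qquad Z_v\in\cB_v\qquad(V_0<v\le N(n),\ i\in J).
\end{equation}
Random quantities indexed by $v\in\cV$ are set to zero on the $\tau$-measurable event $\{N(n)<V_1\}$.

For $v\in\cV$ we compare $q_v$ with a deterministic mass function $\bar q_v$, corrected to first order in $\zeta_v$. Define
\begin{align*}
\bar q_v(z)&=M\int_{(v-1)/M}^{v/M}Q_s(z)\dd s,\\
\dot q_{v,i}(z)&=M\int_{(v-1)/M}^{v/M}\EE\Bigl[Q_s(z\mid\xi)\Bigl(\frac{z_i-\xi_i}{s^{-c_i}-1}-a_i\Bigr)\Bigr]\dd s .
\end{align*}
We call the expression in round brackets the \emph{score}. Since $s^{-c_i}\ge m^{c_i/4}$, \eqref{nbfacts} shows that the score has bounded moments of every order under $Q_s(\cdot\mid\xi)$. It also shows that $\max_{v,z}\bar q_v(z)$ is at most a negative power of $n$.

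\begin{lemma}\label{local}
Let $v\in\cV$. On $\cG_v$, each of $q_v$, $\bar q_v$ and $|\dot q_{v,i}|$ has negligible total mass outside $\cB_v$. For $z\in\cB_v$,
\[
q_v(z)=\bar q_v(z)\bigl(1+O(L/v)\bigr)+\sum_i\zeta_{v,i}\dot q_{v,i}(z),\qquad|\dot q_{v,i}(z)|\le L\bar q_v(z).
\]
Consequently, on $\cG_v$,
\begin{equation}\label{l1}
\sum_z\Bigl|q_v(z)-\bar q_v(z)-\sum_i\zeta_{v,i}\dot q_{v,i}(z)\Bigr|\le\frac Lv,\qquad\sum_z|q_v(z)-\bar q_v(z)|\le\frac L{\sqrt v}.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{Ymom} and \eqref{nbfacts}. Let $z\in\cB_v$, and consider \eqref{bb} with $x=z_i-\xi_{v,i}\ge0$ and $\rho=\rho_{v,i}$. On $\cG_v$ we have $A\asymp v$ and $\rho\sim\bar\rho_{v,i}\to\infty$. Hence $x\le L\rho$ and $x/W\le L/v$. The ratio of gamma functions is $\rho^{-a}(1+O(1/v))$. Each factor in the product has logarithm $\log(1-1/\rho)+O(L/(v\rho))$. So \eqref{bb} equals $\nb(x;a,\rho)(1+O(L/v))$.

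As a function of $\log\rho$, the quantity $\log\nb(x;a,\rho)$ has first derivative $x/(\rho-1)-a$. Its first and second derivatives are $O(\log^2n)$ in the present range. For $(v-1)/M\le s\le v/M$ we have $\log\rho-\log s^{-c_i}=\zeta_{v,i}+O(1/v)$, and $\zeta_{v,i}^2\le L/v$. Expand about $s^{-c_i}$, multiply over $i$, and average over $s$ and $\xi_v$.
\end{proof}

\subsection{A Decomposition of the Count}
Fix $y\in(0,1]$, and let
\[
K_n(y)=\sum_{r\ge1}K_{n,r}\bigl(1-(1-y)^r\bigr),\qquad\text{so that }K_n(1)=K_n .
\]
With $0^0=1$, define
\[
\chi_v(z)=(1-y)^{\#\{v<v'\le V_1:\,Z_{v'}=z\}},\qquad\omega_v(z)=\chi_v(z)\prod_{V_0<v'<v}\bigl(1-y\bar q_{v'}(z)\bigr).
\]
The function $\omega_v$ is $\cF_v$-measurable and takes values in $[0,1]$. For $y=1$ it approximates the conditional probability that no node of $\cV$ other than $v$ has degree vector $z$. We write $\langle\omega,q\rangle=\sum_z\omega(z)q(z)$ and $\mu(z)=\sum_{v\in\cV}\bar q_v(z)$.

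\begin{lemma}\label{decomp}
For each $\epsilon>0$, with overwhelming probability,
\[
K_n(y)-\Phi(yM)=y\sum_{v\in\cV}\bigl\{\omega_v(Z_v)-\langle\omega_v,\bar q_v\rangle\bigr\}+O\bigl(m^{1/4}+m(m/V_1)^{c-\epsilon}\bigr).
\]
\end{lemma}

\begin{proof}
For $V_0\le v\le V_1$ put
\[
\Psi_v=\sum_z\Bigl\{1-\chi_v(z)\prod_{V_0<v'\le v}\bigl(1-y\bar q_{v'}(z)\bigr)\Bigr\}.
\]
Then $\Psi_{v-1}-\Psi_v=y\{\omega_v(Z_v)-\langle\omega_v,\bar q_v\rangle\}$. So the main term in the lemma is $\Psi_{V_0}-\Psi_{V_1}$.

The variable $\Psi_{V_0}$ is $K_n(y)$ computed from the nodes in $\cV$ alone. The older nodes change it by at most $V_0$. By \eqref{inbox}, the younger nodes affect only points of $\cB_{V_1}$. There are at most $L(M/V_1)^c=Lm(m/V_1)^c$ such points, and $V_1/m$ is at least a positive power of $n$.

The quantity $\Psi_{V_1}$ is deterministic. From $e^{-w}(1-w^2)\le1-w\le e^{-w}$ for $0\le w\le1$ we get
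\[
\Bigl|\Psi_{V_1}-\sum_z(1-e^{-y\mu(z)})\Bigr|\le\sum_{v\in\cV}\sum_ze^{-y\mu(z)}\bar q_v(z)^2 .
\]
Let $z\in\cB_v$. The derivative bound in the proof of Lemma \ref{local} gives $\bar q_{v'}(z)\ge\bar q_v(z)/C$ for all $v'\in\cV$ with $|v'-v|\le v/\log^2n$. Hence $\mu(z)\ge v\bar q_v(z)/L$, and so $e^{-y\mu(z)}\bar q_v(z)\le L/v$. The double sum is therefore at most $L$. Finally,
\[
Mp(z)-\mu(z)=M\int_0^{V_0/M}Q_s(z)\dd s+M\int_{V_1/M}^1Q_s(z)\dd s .
\]
By Lemma \ref{limitlaw}(c), replacing $\mu(z)$ by $Mp(z)$ costs at most $V_0+C_\epsilon m(m/V_1)^{c-\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slln}]
Take $V_1=\lfloor m^{5/4}\rfloor$ and $\epsilon=c/2$. The error in Lemma \ref{decomp} is $o(m)$. The terms $\omega_v(Z_v)-\langle\omega_v,q_v\rangle$, taken in decreasing order of $v$, are martingale differences bounded by $1$. By Azuma's inequality, their sum is at most $\sqrt{V_1}\log n$ in absolute value with overwhelming probability. By \eqref{l1}, replacing $q_v$ by $\bar q_v$ changes the sum by at most $L\sqrt{V_1}=o(m)$. The Borel--Cantelli lemma and Lemma \ref{limitlaw}(b) now give $K_n(y)/m\to y^\theta\cI$ almost surely, for all rational $y\in(0,1]$ simultaneously.

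The case $y=1$ is the first assertion. Dividing by it gives $\sum_r(K_{n,r}/K_n)w^r\to1-(1-w)^\theta$ for rational $w\in[0,1)$. The continuity theorem for generating functions gives the second assertion.
\end{proof}

\section{Gaussian Fluctuations.}\label{sec:clt}
The errors $\zeta_{v,i}$ are too small to affect the strong law. However, they are of order $m^{-1/2}$ for about $m$ relevant nodes, so they do contribute to the fluctuations. To describe their effect, let $\xi$ and $Y$ be as in Section \ref{model}, and define for $u>0$
\begin{gather*}
R_u=\exp\{-f(u^{-\bc}Y)\},\qquad h_i(u)=\EE[R_u(Y_i-a_i)],\qquad k_i(u)=\frac1{\eta_iu}\int_0^uh_i(s)\dd s,\\
\ell(u)=\sum_i\Bigl\{(1-c_i)k_i(u)-\frac{c_i}{\eta_i}\int_u^\infty\frac{h_i(s)}s\dd s\Bigr\}.
\end{gather*}
The functions $h_i$ are bounded and continuous. By \eqref{Idef} and \eqref{fdef}, $\int_0^\infty\EE R_u\dd u=\int fe^{-f}=\theta\cI$. H\"older's inequality gives $|h_i(u)|\le C(\EE R_u)^{3/4}$, so $h_i\in L^{4/3}$. A second application gives
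\begin{equation}\label{hbounds}
\int_0^u|h_i(s)|\dd s\le C\min\{u,u^{1/4}\},\qquad\int_u^\infty s^{-1/2}|h_i(s)|\dd s\le Cu^{-1/4}.
\end{equation}
In particular, $k_i$ and $\ell$ are square integrable.

\begin{theorem}\label{clt}
Under the assumptions of Section \ref{model},
\[
\frac{K_n-\Phi(\kappa n)}{(\kappa n)^{\theta/2}}\Rightarrow\mathcal N(0,\sigma^2),
\]
where $0<\sigma^2<\infty$ and
\begin{equation}\label{sigma}
\sigma^2=\bigl(2^\theta-1-\theta2^{\theta-1}\bigr)\cI+\int_0^\infty\Var\Bigl(R_u-\sum_ik_i(u)Y_i\Bigr)\dd u+\frac\beta{\kappa^2}\int_0^\infty\ell(u)^2\dd u .
\end{equation}
\end{theorem}

\begin{remark}
The first term of \eqref{sigma} equals $\int e^{-f}(1-e^{-f}-fe^{-f})\dd x$, which is positive. It comes from chance coincidences between degrees. The second term comes from the growth of individual nodes. The correction $\sum_ik_iY_i$ appears because a node that gains more edges leaves fewer for the older nodes. The third term comes from the random birth times. For degree pairs we do not claim that the centering can be replaced by its leading term $\cI(\kappa n)^\theta$.
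\end{remark}

In the rest of this section $y=1$ and $V_1=\lfloor Mm^{-1/4}\rfloor$. Thus $\chi_v(z)$ indicates that no node in $(v,V_1]$ has degree vector $z$. Put
\[
\mu_v(z)=\sum_{v<v'\le V_1}\bar q_{v'}(z),\qquad w_v=\sum_ze^{-\mu(z)/4}\bar q_v(z).
\]
The first lemma controls the nodes with $v\gg m$, and the second identifies the contribution of those with $v\asymp m$.

\begin{lemma}\label{tails}
Uniformly in $v\in\cV$ and in sets $F$ of one or two lattice points,
\begin{equation}\label{avoid}
\EE\prod_{z\in F}\chi_v(z)=\exp\Bigl\{-\sum_{z\in F}\mu_v(z)\Bigr\}+o(1).
\end{equation}
Furthermore, for $U\ge1$,
\begin{gather}
\bigl\|\langle\omega_v,\dot q_{v,i}\rangle\one_{\cG_v}\bigr\|_2\le Cw_v^{3/4},\qquad\EE\bigl[\langle\omega_v^2,q_v\rangle\one_{\cG_v}\bigr]\le Cw_v+n^{-2},\label{wv}\\
\sum_{v>Um}w_v\le CmU^{-c/2},\qquad\sum_{v>Um}v^{-1/2}w_v^{3/4}\le C\sqrt m\,U^{-1/4}.\label{wsum}
\end{gather}
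\end{lemma}

\begin{proof}
By Lemma \ref{local}, on $\cG_{v'}$ we have $|q_{v'}(F)-\bar q_{v'}(F)|\le\epsilon_n\bar q_{v'}(F)+n^{-2}$, where $\epsilon_n=L/\sqrt{V_0}\to0$. Condition successively on $\cF_{v+1},\dots,\cF_{V_1}$, using $\cG_{v'-1}\subseteq\cG_{v'}$. This gives
\begin{align*}
\prod_{v<v'\le V_1}\bigl(1-(1+\epsilon_n)\bar q_{v'}(F)-n^{-2}\bigr)-\PP[\cG_v^c]
&\le\EE\Bigl[\one_{\cG_v}\prod_{z\in F}\chi_v(z)\Bigr]\\
&\le\prod_{v<v'\le V_1}\bigl(1-(1-\epsilon_n)\bar q_{v'}(F)+n^{-2}\bigr).
\end{align*}
Since $\max\bar q_{v'}(z)\to0$, \eqref{avoid} follows.

The upper bound also gives $\EE[\chi_v(z)\one_{\cG_v}]\le2e^{-\mu_v(z)/2}$. The deterministic factor in $\omega_v(z)$ is at most $\exp\{1-\mu(z)+\mu_v(z)\}$. Hence
\[
\|\omega_v(z)\one_{\cG_v}\|_2\le Ce^{-\mu(z)/4}.
\]
The first bound in \eqref{wv} now follows from Minkowski's inequality and H\"older's inequality, because the score has a bounded fourth moment. The second holds because, on $\cG_v$, we have $q_v\le2\bar q_v$ on $\cB_v$, and the remaining mass is negligible.

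For $m\le V\le V_1$,
\[
\sum_{v>V}w_v\le\sum_z\mu_V(z)e^{-\mu_V(z)/4}\le C\sum_z\min\{1,\mu_V(z)\}.
\]
So Lemma \ref{limitlaw}(c) gives the first bound in \eqref{wsum}. The second follows from the first by H\"older's inequality with exponents $4$ and $4/3$.
\end{proof}

\begin{lemma}\label{bulk}
Fix $u>0$ and let $v=\lceil mu\rceil$. In probability, $\langle\omega_v,\dot q_{v,i}\rangle\to h_i(u)$. Given $\cF_v$, the conditional moments of $(\omega_v(Z_v),(Y_{v,i})_i)$ of orders one and two converge in probability to the corresponding moments of $(R_u,(Y_i)_i)$, with one exception:
\[
\EE[\omega_v(Z_v)^2\mid\cF_v]\to\EE\bigl[R_u\exp\{-F_u(u^{-\bc}Y)\}\bigr].
\]
\end{lemma}

\begin{proof}
In the conditional moments we may replace $q_v$ by $\bar q_v$, and $\rho_{v,i}$ by $\bar\rho_{v,i}$, at a cost that tends to zero in probability. Inside $\cB_v$ this follows from \eqref{l1}, and outside from \eqref{Ymom} and \eqref{nbfacts}. Since $\chi_v^2=\chi_v$, each quantity that involves $\omega_v$ then has the form $\langle\chi_v,\varphi\rangle$. Here $\varphi$ is deterministic, $\sum_z|\varphi(z)|\le C$ and $\max_z|\varphi(z)|\to0$. By \eqref{avoid},
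\[
\EE\langle\chi_v-e^{-\mu_v},\varphi\rangle^2\le\sum_z\varphi(z)^2+o(1)\Bigl(\sum_z|\varphi(z)|\Bigr)^2\to0 .
\]
So we may also replace $\chi_v$ by $e^{-\mu_v}$.

Only deterministic sums remain. Write them as integrals over $x$, with $z=[T^\bc x]$. By Lemma \ref{limitlaw}(a), for $x>0$,
\[
\mu_v(z)\to f(x)-F_u(x),\qquad\prod_{V_0<v'<v}(1-\bar q_{v'}(z))\to e^{-F_u(x)} .
\]
For $(v-1)/M\le s\le v/M$, the densities $mQ_s(z\mid\xi)$ converge to $g_u(x\mid\xi)$ pointwise, and so in $L^1$. Also $(z_i+\delta_i)/\bar\rho_{v,i}\to u^{c_i}x_i$, and the score tends to $u^{c_i}x_i-a_i$. These two factors have bounded moments of every order, so we may pass to the limit under the integral. In the limit, $\omega_v$ is replaced by $e^{-(f-F_u)}e^{-F_u}=e^{-f}$, and $\omega_v^2$ by $e^{-f-F_u}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Sums over nodes are restricted to $\cV$. The error in Lemma \ref{decomp} is $O(m^{1/4}+m^{c/4}n^\epsilon)$. Since $c<2$, this is $o(\sqrt m)$ for small $\epsilon$. Using the first bound in \eqref{l1}, we obtain
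\begin{equation}\label{start}
K_n-\Phi(M)=\sum_v\bigl\{\omega_v(Z_v)-\langle\omega_v,q_v\rangle\bigr\}+\sum_{v,i}\zeta_{v,i}\langle\omega_v,\dot q_{v,i}\rangle+o_P(\sqrt m).
\end{equation}

\emph{Step 1: deterministic coefficients.} Put $h_{v,i}=m\int_{(v-1)/m}^{v/m}h_i(s)\dd s$. We claim that $\langle\omega_v,\dot q_{v,i}\rangle$ may be replaced by $h_{v,i}$ in \eqref{start}. By Lemma \ref{conc} and the Cauchy--Schwarz inequality, the expected absolute error on $\cG_{V_0}$ is at most
\[
C\sum_{v,i}v^{-1/2}\bigl\|(\langle\omega_v,\dot q_{v,i}\rangle-h_{v,i})\one_{\cG_v}\bigr\|_2 .
\]
Both coefficients are bounded, so the terms with $v\le m/U$ contribute $O(\sqrt{m/U})$. Those with $v>Um$ contribute $O(\sqrt m\,U^{-1/4})$, by \eqref{hbounds}, \eqref{wv} and \eqref{wsum}. For fixed $U$, the others contribute $o(\sqrt m)$, by Lemma \ref{bulk} and bounded convergence. Letting $U\to\infty$ proves the claim.

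\emph{Step 2: linearization of $\zeta$.} Work on the event that $\cG_{V_0}$ and \eqref{inbox} hold. The identity $W_{v-1,i}=W_{v,i}(1-Y_{v,i}/A_{v,i})$ gives
\[
\zeta_{v,i}-\zeta_{V_1,i}=-\sum_{v'>v}\frac{Y_{v',i}}{A_{v',i}}+\log\frac{A_{V_1,i}}{A_{v,i}}-c_i\log\frac{V_1}v+O(L/v).
\]
Center $Y_{v',i}$ at its conditional mean $(1-c_i)\eta_i$, and use
\[
\frac{\eta_i}{A_{v,i}}=\frac1v-\frac{S_v}{\eta_iv^2}+O\Bigl(\frac L{v^2}\Bigr),\qquad\log A_{v,i}=\log(\eta_iv)+\frac{S_v}{\eta_iv}+O\Bigl(\frac Lv\Bigr).
\]
The multiples of $\log(V_1/v)$ cancel, and we are left with
\[
\zeta_{v,i}=-\sum_{v'>v}\frac{Y_{v',i}-(1-c_i)\eta_i}{A_{v',i}}-\frac{S_v}{\eta_iv}+\frac{1-c_i}{\eta_i}\sum_{v'>v}\frac{S_{v'}}{v'^2}+O\Bigl(\frac Lv+\frac L{\sqrt{V_1}}\Bigr).
\]
Multiply by $h_{v,i}$ and sum. By \eqref{hbounds}, the errors add up to at most $L+L\sqrt m\,(m/V_1)^{1/4}=o(\sqrt m)$. Put
\begin{gather*}
H_{v,i}=\sum_{V_0<v'<v}h_{v',i},\qquad k_{v,i}=\frac{H_{v,i}}{A_{v,i}},\qquad\Theta_v=\omega_v(Z_v)-\sum_ik_{v,i}Y_{v,i},\\
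D_v=\Theta_v-\EE[\Theta_v\mid\cF_v],\qquad r_v=\sum_i\frac1{\eta_i}\Bigl\{\frac{(1-c_i)H_{v,i}}{v^2}-\frac{h_{v,i}}v\Bigr\}.
\end{gather*}
After an exchange of the order of summation, \eqref{start} becomes
\begin{equation}\label{two}
K_n-\Phi(M)=\sum_vD_v+\sum_vr_vS_v+o_P(\sqrt m).
\end{equation}

\emph{Step 3: the martingale.} The $D_v$, in decreasing order of $v$, are martingale differences. By \eqref{hbounds}, $|k_{v,i}|\le C\min\{1,(m/v)^{3/4}\}$. Also $k_{\lceil mu\rceil,i}\to k_i(u)$ in probability. By \eqref{Ymom}, the $D_v$ have a uniformly bounded conditional exponential moment. There are at most $n$ of them, and $m$ is a positive power of $n$. So the array $D_v/\sqrt m$ satisfies the conditional Lindeberg condition.

Consider $m^{-1}\sum_v\EE[D_v^2\mid\cF_v]$. The terms with $v\le m/U$ contribute $O(1/U)$. On $\cG_{V_0}$, the terms with $v>Um$ have expected contribution $O(U^{-c/2}+U^{-1/2})+o(1)$, by \eqref{wv}, \eqref{wsum} and the bound on $k_{v,i}$. To the remaining terms we apply Lemma \ref{bulk} and bounded convergence. Hence the sum converges in probability to
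\[
\sigma_1^2=\int_0^\infty\Bigl\{\EE\bigl[R_ue^{-F_u(u^{-\bc}Y)}\bigr]-\EE R_u^2+\Var\Bigl(R_u-\sum_ik_i(u)Y_i\Bigr)\Bigr\}\dd u .
\]
Since $\partial_uF_u=g_u$, \eqref{Idef} gives
\begin{align}
\int_0^\infty\EE\bigl[R_ue^{-F_u(u^{-\bc}Y)}\bigr]\dd u&=\int e^{-f}(1-e^{-f})\dd x=(2^\theta-1)\cI,\notag\\
\int_0^\infty\EE R_u^2\dd u&=\int fe^{-2f}\dd x=\theta2^{\theta-1}\cI.\label{R2}
\end{align}
So $\sigma_1^2$ is the sum of the first two terms of \eqref{sigma}.

Every $\cF_v$ contains $\sigma(\tau)$. Each subsequence has a further subsequence along which the convergence of the variance holds in conditional probability, for almost every $\tau$. We may therefore apply the martingale central limit theorem \cite[Corollary 3.1]{HH} conditionally on $\tau$. For real $t$ this gives
\begin{equation}\label{condclt}
\EE\Bigl[\exp\Bigl(\mathrm it\sum_vD_v/\sqrt m\Bigr)\Bigm|\tau\Bigr]\to e^{-t^2\sigma_1^2/2}\quad\text{in probability.}
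\end{equation}

\emph{Step 4: the birth times.} Locally uniformly in $u>0$,
\[
mr_{\lceil mu\rceil}\to r(u):=\frac1u\sum_i\Bigl\{(1-c_i)k_i(u)-\frac{h_i(u)}{\eta_i}\Bigr\}.
\]
By \eqref{hbounds} and $\EE|S_v|\le C\sqrt v$, the terms of $\sum_vr_vS_v$ with $v\notin[m/U,Um]$ have expected absolute sum $O(\sqrt m\,U^{-1/4})$. Donsker's theorem therefore gives
\[
\frac1{\sqrt m}\sum_vr_vS_v\Rightarrow\frac{\sqrt\beta}\kappa\int_0^\infty r(u)\mathsf B(u)\dd u,
\]
where $\mathsf B$ is standard Brownian motion. Integration by parts shows that $\int_u^\infty r(s)\dd s=\ell(u)$. So the limit is centered normal, and its variance is the third term of \eqref{sigma}. The sum $\sum_vr_vS_v$ is a function of $\tau$. By \eqref{condclt}, the two sums in \eqref{two} are asymptotically independent, and the theorem follows.
\end{proof}

\subsection{Application to Preferential Attachment Trees}\label{trees}
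Take $\alpha=1$, $J=\{1\}$ and $\delta=\delta_1$, and start from a single node with a loop. Every node has out-degree one, so a node of total degree $j$ attracts the next edge with probability proportional to $j+\delta-1$. Apart from the loop, this is the tree studied in \cite{KR13}, and $K_n$ is its number of distinct degrees. Here $\kappa=1$, $\eta_1=1/c=1+\delta$ and $\theta=1/(2+\delta)$, and $Y$ is gamma with shape $\delta$.

With $C_\delta=(1+\delta)\Gamma(1+2\delta)/\Gamma(\delta)$, direct integration gives
\[
p(z)=C_\delta\frac{\Gamma(z+\delta)}{\Gamma(z+2+2\delta)},\qquad f(x)=C_\delta x^{-1/\theta},\qquad\cI=\Gamma(1-\theta)C_\delta^\theta .
\]
There is a constant $z_0$ with $f(z+z_0)\le p(z)\le f(z-z_0)$ for $z>z_0$. Comparing the sum $\Phi(n)$ with an integral gives $\Phi(n)=\cI n^\theta+O(1)$.

The variance also simplifies. Drop the index $i$, and put $\phi(u)=\EE R_u$. We have $\operatorname{Cov}(R_u,Y)=h(u)$ and $\Var Y=\delta$. By \eqref{sigma} and \eqref{R2},
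\[
\sigma^2=(2^\theta-1)\cI-\int\phi^2-2\int kh+\delta\int k^2 ,
\]
with integrals over $(0,\infty)$. Integration by parts gives $2\int kh=(1+\delta)\int k^2$. Differentiating $g_u$ in $u$ gives $h(u)=-(1+\delta)u\phi'(u)$. Hence $k=\bar\phi-\phi$, where $\bar\phi(u)=u^{-1}\int_0^u\phi$. Another integration by parts gives $\int\bar\phi^2=2\int\phi\bar\phi$, so $\int k^2=\int\phi^2$. Thus
\[
\sigma^2=(2^\theta-1)\cI-2\int\phi^2 .
\]
Finally, $\phi(u)=\EE\exp\{-C_\delta u^{1/(1-\theta)}Y^{-1/\theta}\}$, so $\int\phi^2$ can be evaluated by Fubini's theorem. Collecting these facts, we have the following.

\begin{proposition}
In the preferential attachment tree with offset $\delta>0$, the number of distinct degrees satisfies $K_n/n^\theta\to\cI=\Gamma(1-\theta)C_\delta^\theta$ almost surely, and
\[
\frac{K_n-\cI n^\theta}{n^{\theta/2}}\Rightarrow\mathcal N(0,\sigma^2).
\]
If $Y,Y'$ are independent gamma variables with shape $\delta$, then
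\[
\sigma^2=(2^\theta-1)\cI-2\,\Gamma(2-\theta)\,C_\delta^{\theta-1}\,\EE\Bigl[\bigl(Y^{-1/\theta}+Y'^{-1/\theta}\bigr)^{\theta-1}\Bigr].
\]
This variance is positive and strictly smaller than the value $(2^\theta-1)\cI$ for an iid sample from $p$.
\end{proposition}

For $\delta=1$ the growth law reads $K_n\sim2^{2/3}\Gamma(2/3)n^{1/3}$ and the fluctuations are of order $n^{1/6}$, in agreement with the formula and the simulations of \cite{KR13}. Numerical evaluation gives $\sigma^2\approx0.26$, against $0.56$ under independence.

\begin{thebibliography}{99}

\bibitem{BBCS} N. Berger, C. Borgs, J. T. Chayes and A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. \emph{Ann. Probab.} 42:1--40, 2014.

\bibitem{BBCR} B. Bollob\'as, C. Borgs, J. Chayes and O. Riordan. Directed scale-free graphs. In \emph{Proceedings of the 14th ACM-SIAM Symposium on Discrete Algorithms}, 132--139, 2003.

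\bibitem{BL} G. Brightwell and M. Luczak. Vertices of high degree in the preferential attachment tree. \emph{Electron. J. Probab.} 17, 2012. arXiv:1012.5550.

\bibitem{GHP} A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.} 4:146--171, 2007.

\bibitem{Grechnikov} E. A. Grechnikov. The degree distribution and the number of edges between nodes of given degrees in directed scale-free graphs. arXiv:1408.2480, 2014.

\bibitem{dHO} L. de Haan and E. Omey. Integrals and derivatives of regularly varying functions in $\RR^d$ and domains of attraction of stable distributions II. \emph{Stochastic Process. Appl.} 16:157--170, 1984.

\bibitem{dHR} L. de Haan and S. I. Resnick. On regular variation of probability densities. \emph{Stochastic Process. Appl.} 25:83--93, 1987.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

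\bibitem{Karlin} S. Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17:373--401, 1967.

\bibitem{KR01} P. L. Krapivsky and S. Redner. Organization of growing random networks. \emph{Phys. Rev. E} 63:066123, 2001.

\bibitem{KR13} P. L. Krapivsky and S. Redner. Distinct degrees and their distribution in complex networks. \emph{J. Stat. Mech.}, 2013. arXiv:1304.1951.

\bibitem{LRR} F. Lindskog, S. I. Resnick and J. Roy. Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. \emph{Probab. Surv.} 11:270--314, 2014.

\bibitem{Mori} T. F. M\'ori. The maximum degree of the Barab\'asi--Albert random tree. \emph{Combin. Probab. Comput.} 14:339--348, 2005.

\bibitem{PRR} E. Pek\"oz, A. R\"ollin and N. Ross. Joint degree distributions of preferential attachment random graphs. \emph{Adv. Appl. Probab.} 49:368--387, 2017.

\bibitem{SRTDWW} G. Samorodnitsky, S. Resnick, D. Towsley, R. Davis, A. Willis and P. Wan. Nonstandard regular variation of in-degree and out-degree in the preferential attachment model. \emph{J. Appl. Probab.} 53:146--161, 2016.

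\bibitem{Visintin} A. Visintin. Strong convergence results related to strict convexity. \emph{Comm. Partial Differential Equations} 9:439--466, 1984.

\bibitem{WRnormal} T. Wang and S. I. Resnick. Asymptotic normality of in- and out-degree counts in a preferential attachment model. arXiv:1510.00290, 2015.

\bibitem{WR} T. Wang and S. I. Resnick. Multivariate regular variation of discrete mass functions with applications to preferential attachment networks. arXiv:1601.02238, 2016.

\end{thebibliography}
\end{document}
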